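\documentclass{article}
\usepackage{amsmath,amsfonts}
\newcommand{\Fb}{\bar F}
\newcommand{\Fh}{\hat{\bar F}_n}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\tod}{\stackrel{d}{\longrightarrow}}
\newcommand{\eop}{\hfill\rule{2mm}{2mm}\medskip}

\begin{document}

\begin{center}
{\Large\bf A short proof of asymptotic normality\\ for functional kernel estimators\\[1mm] of conditional extreme quantiles}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{Abstract}

For a heavy-tailed response and a covariate in a metric space, Gardes and Girard showed that kernel estimators of small conditional tail probabilities and of extreme conditional quantiles are asymptotically Gaussian. We obtain both limit theorems from the signs of the coordinates of a single sum of independent bounded vectors. The proof needs no study of the random denominator and no separate expansion of the smoothing biases. The only limit theorem it uses is L\'evy's continuity theorem.

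\section*{1. Introduction}

Consider an independent sample $(X_1,Y_1),\dots,(X_n,Y_n)$ from a pair $(X,Y)$, where $Y$ is real and $X$ takes its values in a metric or semi-metric space $(E,d)$. The quantity of interest is the level $q(\alpha_n|x)$ that $Y$ exceeds with probability $\alpha_n\to0$ given $X=x$. The main result of (Gardes and Girard, 2011) is the joint asymptotic normality of its kernel estimators when $Y$ is conditionally heavy-tailed. It comes with a companion result on tail probabilities, and both are proved in (Gardes and Girard, 2012). Finite dimensional covariates are treated in (Daouia {\it et al.}, 2011) and (Daouia {\it et al.}, 2013). For later developments, see (Gardes and Stupfler, 2019) for functional covariates, (Gardes {\it et al.}, 2020) for general weights, (Bobbia {\it et al.}, 2021) for a coupling approach to proportional tails and (Daouia {\it et al.}, 2023) for dependent data.

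The published proof writes the estimator $\Fh$ of the conditional survival function as a ratio. It studies the denominator, expands the two biases of the numerator, computes the covariances of the numerator and proves a central limit theorem for it. These pieces are assembled into the result on tail probabilities, which is then inverted.

The proof below rests on two observations. First, the distribution functions in both theorems are probabilities of events $\{\Fh(t|x)\le p\}$: one theorem perturbs $p$, the other perturbs $t$. Such an event says that a sum of independent terms is nonpositive, so no ratio has to be studied. Second, a smoothed indicator lies between two true indicators, and so does a product of smoothed indicators. One estimate of the survival function therefore gives the mean and the covariance of that sum, and it covers both biases and the inversion at the same time.

The ingredients are classical. Passing from a quantile to the distribution function is the textbook method (Serfling, 1980, Section~2.3), and it is the one used in the works of Gardes, Girard and their co-authors. Reading the law of an estimator from the sign of a monotone estimating equation is an idea found in (Huber, 1964). The relative control of the survival function over a ball appears in (Gardes and Girard, 2012, Lemma~1) and in (Daouia {\it et al.}, 2013). The contribution here is the way these are combined. No result from the papers above is used.

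\section*{2. Notations and assumptions}

Write $\Fb(y|x)=\PP(Y>y|X=x)$ and $q(\alpha|x)=\inf\{t,\ \Fb(t|x)\le\alpha\}$. Given nonrandom positive bandwidths $h=h_n\to0$ and $\lambda=\lambda_n$, the estimators are
\begin{equation}\label{est}
\Fh(y|x)=\frac{\sum_{i=1}^nK(d(x,X_i)/h)\,Q((Y_i-y)/\lambda)}{\sum_{i=1}^nK(d(x,X_i)/h)},
\end{equation}
see (Ferraty and Vieu, 2006), and $\hat q_n(\alpha|x)=\inf\{t,\ \Fh(t|x)\le\alpha\}$. We set $0/0=0$ in (\ref{est}). The assumptions are the following.

\medskip
\noindent (A1): For $x\in E$ and $y\ge1$,
$$
\Fb(y|x)=c(x)\exp\left\{-\int_1^y\left(\frac1{\gamma(x)}-\varepsilon(u|x)\right)\frac{du}u\right\},
$$
with $c(x)>0$, $\gamma(x)>0$, and $|\varepsilon(.|x)|$ continuous and eventually decreasing to $0$.

\medskip
\noindent (A2): For some $\kappa>0$ and $u_0\ge1$, the functions $\log\Fb(u_0|.)$, $1/\gamma(.)$ and $\varepsilon(u|.)$, $u>u_0$, are $\kappa$-Lipschitz on $E$.

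\medskip
\noindent (A3): $0<C_1\le K\le C_2<\infty$ on $[0,1]$, and $K=0$ elsewhere.

\medskip
\noindent (A4): $Q$ is the distribution function of a density supported by $[-1,1]$.

\medskip
\noindent When $u_0=1$, the first function in (A2) is $\log c(.)$, and (A2) is the condition used in the published proof; see Remark~2.

From now on $x$ is fixed and $\gamma=\gamma(x)$. Let $B(x,h)$ be the closed ball, assume that $\varphi_x(h)=\PP(X\in B(x,h))>0$, and put $\mu_k=\EE\{K^k(d(x,X)/h)\}$. The rate associated with a sequence $\alpha_n$ is
$$
\sigma_n=\left(n\alpha_n\,\mu_1^2/\mu_2\right)^{-1/2}.
$$
By (A3), both $\mu_2/\mu_1$ and $\mu_1/\varphi_x(h)$ lie in $[C_1,C_2]$. Hence $\sigma_n^{-2}$ has the exact order of $n\varphi_x(h)\alpha_n$. In particular, when $\sigma_n\to0$, the convention $0/0=0$ only matters on an event of probability $(1-\varphi_x(h))^n\to0$.

For $\tau_1>\dots>\tau_J>0$, let $\Sigma$ be the matrix with entries $\Sigma_{j,k}=1/\tau_{j\wedge k}$, and let $\Phi_\Sigma$ be the distribution function of $\mathcal N(0,\Sigma)$.

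\section*{3. Main results}

We begin with tail probabilities.

\medskip
\noindent{\bf Theorem 1.} {\it Assume (A1)--(A4). Let $y_n\to\infty$, $\alpha_n=\Fb(y_n|x)$ and $y_{n,j}\sim a_jy_n$, where $0<a_1<\dots<a_J$. If $\sigma_n\to0$, $\lambda/y_n=o(\sigma_n)$ and $h\log y_n=o(\sigma_n)$, then
$$
\left\{\sigma_n^{-1}\left(\frac{\Fh(y_{n,j}|x)}{\Fb(y_{n,j}|x)}-1\right)\right\}_{j=1,\dots,J}\tod\mathcal N(0,C),\qquad C_{j,k}=a_{j\wedge k}^{1/\gamma}.
$$}

\noindent The main theorem concerns quantiles.

\medskip
\noindent{\bf Theorem 2.} {\it Assume (A1)--(A4). Let $\alpha_n\to0$ and $\tau_1>\dots>\tau_J>0$. If $\sigma_n\to0$, $\lambda/q(\alpha_n|x)=o(\sigma_n)$ and $h\log\alpha_n=o(\sigma_n)$, then
$$
\left\{\sigma_n^{-1}\left(\frac{\hat q_n(\tau_j\alpha_n|x)}{q(\tau_j\alpha_n|x)}-1\right)\right\}_{j=1,\dots,J}\tod\mathcal N(0,\gamma^2\Sigma).
$$}

\noindent These are Theorems~1 and~2 of (Gardes and Girard, 2011), with the same rate conditions. The printed statements need two corrections.

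\medskip
\noindent{\bf Remark 1.} The 2011 paper normalizes by $(n\alpha_n\mu_1)^{1/2}$. The correct factor $\sigma_n^{-1}$ is the one given in (Gardes and Girard, 2012). The two have the same order, so the rate conditions are unaffected. They are asymptotically equivalent exactly when $\mu_2/\mu_1\to1$, as for the uniform kernel. Requiring $\int K=1$ is not enough: if $X$ is uniform on $[-1,1]$ and $x=0$, then $\mu_2/\mu_1=\int K^2$, which exceeds $1$ unless $K=1$ almost everywhere on $[0,1]$.

\medskip
\noindent{\bf Remark 2.} Both papers state the Lipschitz condition for $\log c$, $1/\gamma$ and $\varepsilon(u|.)$, $u>u_0$, with $u_0>1$. The proof of (Gardes and Girard, 2012, Lemma~1) applies it to all $u\ge1$, a case that (A2) covers. Some control on $[1,u_0]$ is indispensable. Take $X$ uniform on $E=[-1,1]$, $x=0$, $c=\gamma=1$ and $\varepsilon(u|x')=|x'|^{1/4}\psi(u)$, where $\psi\not\equiv0$ is continuous, $[0,1]$-valued and supported by $[1,2]$. The printed condition holds with $u_0=2$, and $\Fb(y|x')=y^{-1}\exp(b|x'|^{1/4})$ for $y\ge2$, with $b>0$. For the uniform kernel, $\lambda=1$ and $h=\alpha_n=1/y_n=n^{-1/3}$, all the rate conditions hold. Yet, for $y\sim y_n$, the relative bias of $\Fh(y|0)$ has order $n^{-1/12}$, while its relative fluctuations have order $\sigma_n=n^{-1/6}$. Both conclusions then fail.

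\medskip
For completeness, we also derive the two applications of Theorem~2 given by Gardes and Girard. These deductions are the usual ones. Let $u=(1,\dots,1)^t$ and $v=(\log(1/\tau_1),\dots,\log(1/\tau_J))^t$. Let $\phi:\RR^J\to\RR$ be differentiable at $\gamma v$, with $\phi(\theta v)=\theta\phi(v)\ne0$ for $\theta>0$ and $\phi(w+\eta u)=\phi(w)$ for $w\in\RR^J$, $\eta\in\RR$. The associated tail-index estimator is
$$
\hat\gamma_n^\phi=\phi\big(\log\hat q_n(\tau_1\alpha_n|x),\dots,\log\hat q_n(\tau_J\alpha_n|x)\big)/\phi(v).
$$

\noindent{\bf Corollary 1.} {\it In the setting of Theorem~2, let $\varepsilon(q(\tau_1\alpha_n|x)|x)=o(\sigma_n)$. Then
$$
\sigma_n^{-1}(\hat\gamma_n^\phi-\gamma)\tod\mathcal N\left(0,\ \gamma^2\,\nabla\phi(\gamma v)^t\,\Sigma\,\nabla\phi(\gamma v)/\phi^2(v)\right).
$$}

\noindent Any estimator $\hat\gamma_n$ of $\gamma$ can be used to extrapolate as in (Weissman, 1978), through $\hat q_n^{\rm W}(\beta_n|x)=\hat q_n(\alpha_n|x)(\alpha_n/\beta_n)^{\hat\gamma_n}$.

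\medskip
\noindent{\bf Corollary 2.} {\it In the setting of Theorem~2, let $\varepsilon(q(\alpha_n|x)|x)=o(\sigma_n)$, $L_n=\log(\alpha_n/\beta_n)\to\infty$ and $\sigma_n^{-1}(\hat\gamma_n-\gamma)\tod\mathcal N(0,V)$ with $V>0$. Put $R_n=\hat q_n^{\rm W}(\beta_n|x)/q(\beta_n|x)$. Then $(\sigma_nL_n)^{-1}\log R_n\tod\mathcal N(0,V)$. If $\sigma_nL_n\to0$, the same holds with $R_n-1$ in place of $\log R_n$.}

\medskip
\noindent The condition on $\varepsilon$ in Corollary~2 is the one added in (Gardes and Girard, 2012). The condition $\sigma_nL_n\to0$ is needed for the last assertion, since $(R_n-1)/(\sigma_nL_n)\ge-1/(\sigma_nL_n)$ with probability tending to one.

\section*{4. Proofs}

\subsection*{4.1. Preliminary results}

The first lemma contains all the probability. It makes no assumption on the shape of the tail.

\medskip
\noindent{\bf Lemma 1.} {\it Assume (A3), (A4), $\alpha_n\to0$ and $\sigma_n\to0$. Fix $z\in\RR^J$. For $j=1,\dots,J$, let $p_j=p_{n,j}\sim\tau_j\alpha_n$ and $t_j=t_{n,j}$ be such that, for both signs and uniformly in $x'\in B(x,h)$,
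\begin{equation}\label{H}
\Fb(t_j\pm\lambda|x')=p_j\,(1-\sigma_nz_j+o(\sigma_n)).
\end{equation}
Then $\PP\big(\Fh(t_j|x)\le p_j,\ j=1,\dots,J\big)\to\Phi_\Sigma(z)$.}

\medskip
\noindent{\bf Proof.} Put $Q_j=Q((Y-t_j)/\lambda)$ and define the vector $\xi$ by
$$
\xi_j=\frac{K(d(x,X)/h)}{n\mu_1\sigma_n}\left(\frac{Q_j}{p_j}-1\right),\qquad j=1,\dots,J.
$$
Let $S_n$ be the sum of the $n$ copies of $\xi$ given by the sample. Clearing the denominator in (\ref{est}) shows that the event under study is $\{S_n\in(-\infty,0]^J\}$.

By (A4), $\II\{Y>t_j+\lambda\}\le Q_j\le\II\{Y>t_j-\lambda\}$. Multiplying two such bounds places $Q_jQ_k$ between the indicators $\II\{Y>(t_j\vee t_k)\pm\lambda\}$. Thus, by (\ref{H}), uniformly on $\{X\in B(x,h)\}$,
$$
\EE(Q_j|X)=p_j(1-\sigma_nz_j+o(\sigma_n)),\qquad \EE(Q_jQ_k|X)=(p_j\wedge p_k)(1+o(1)).
$$
Since $\xi=0$ outside this event and $n\mu_1^2\sigma_n^2=\mu_2/\alpha_n$, it follows that
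$$
n\EE(\xi_j)\to-z_j,\qquad
n\EE(\xi_j\xi_k)=\alpha_n\left(\frac{1+o(1)}{p_j\vee p_k}+O(1)\right)\to\Sigma_{j,k}.
$$
Moreover, for $n$ large,
\begin{equation}\label{bound}
|\xi_j|\le\frac{C_2}{n\mu_1\sigma_np_j}=O\big((n\alpha_n\mu_2)^{-1/2}\big)=O(\sigma_n).
\end{equation}
For $\theta\in\RR^J$, we thus have $n\EE|\theta^t\xi|^3=O(\sigma_n)\,n\EE\{(\theta^t\xi)^2\}\to0$. The inequality $|e^{{\rm i}s}-1-{\rm i}s+s^2/2|\le|s|^3$ now gives
$$
\EE\big(e^{{\rm i}\theta^tS_n}\big)=\left(1+\frac{-{\rm i}\theta^tz-\theta^t\Sigma\theta/2+o(1)}n\right)^n\to e^{-{\rm i}\theta^tz-\theta^t\Sigma\theta/2}.
$$
By L\'evy's continuity theorem, $S_n\tod\mathcal N(-z,\Sigma)$. This law gives mass $\Phi_\Sigma(z)$ to $(-\infty,0]^J$ and, as each $\Sigma_{j,j}>0$, no mass to its boundary. \eop

It remains to check (\ref{H}), which is a deterministic matter. Choose $y_0\ge1$ beyond which $|\varepsilon(.|x)|$ is decreasing and at most $1/(2\gamma)$. By (A1), for $y,y'\ge y_0$,
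\begin{equation}\label{rv}
\log\frac{\Fb(y|x)}{\Fb(y'|x)}=\left(\frac1\gamma+e\right)\log\frac{y'}y\quad\mbox{with }|e|\le|\varepsilon(y\wedge y'|x)|.
\end{equation}
So $\Fb(.|x)$ decreases strictly and continuously to $0$ on $[y_0,\infty)$. For all small $\alpha$ and $\beta$, we then have $\Fb(q(\alpha|x)|x)=\alpha$, and (\ref{rv}) reads
\begin{equation}\label{rvq}
\log\frac{q(\beta|x)}{q(\alpha|x)}=\big(\gamma+O(\varepsilon(q(\alpha\vee\beta|x)|x))\big)\log\frac\alpha\beta .
\end{equation}

\noindent{\bf Lemma 2.} {\it Assume (A1), (A2) and $\sigma_n\to0$. Let $r_n\to\infty$ with $\lambda/r_n=o(\sigma_n)$ and $h\log r_n=o(\sigma_n)$. For $s\in\RR$, for both signs and uniformly in $x'\in B(x,h)$,
$$
\Fb\big(r_n(1+\gamma\sigma_ns)\pm\lambda\,\big|\,x'\big)=\Fb(r_n|x)\,(1-\sigma_ns+o(\sigma_n)).
$$}

\noindent{\bf Proof.} Let $t=r_n(1+\gamma\sigma_ns)\pm\lambda$, so that $\log(t/r_n)=\gamma\sigma_ns+o(\sigma_n)$. Integrating from $u_0$ to $t$ in (A1) and using (A2) gives, for $n$ large,
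$$
|\log\Fb(t|x')-\log\Fb(t|x)|\le\kappa h(1+2\log t)=o(\sigma_n).
$$
By (\ref{rv}), $\log\Fb(t|x)-\log\Fb(r_n|x)=-\sigma_ns+o(\sigma_n)$. Add the two estimates and exponentiate. \eop

\subsection*{4.2. Proofs of main results}

\noindent{\bf Proof of Theorem 1.} Fix $z\in\RR^J$ and take
$$
\tau_j=a_j^{-1/\gamma},\qquad t_j=y_{n,j},\qquad p_j=\Fb(y_{n,j}|x)(1+\sigma_nz_j).
$$
Then $\Sigma=C$, and $p_j\sim\tau_j\alpha_n$ by (\ref{rv}). Lemma~2 with $r_n=y_{n,j}$ and $s=0$ gives (\ref{H}). The probability in Lemma~1 is the distribution function at $z$ of the vector in Theorem~1. \eop

\noindent{\bf Proof of Theorem 2.} Fix $z\in\RR^J$ and take
$$
p_j=\tau_j\alpha_n,\qquad t_j=q(p_j|x)(1+\gamma\sigma_nz_j).
$$
By (\ref{rvq}), $q(p_j|x)\sim\tau_j^{-\gamma}q(\alpha_n|x)\to\infty$. By (\ref{rvq}) with $\alpha$ fixed, $\log q(p_j|x)=O(|\log\alpha_n|)$. So Lemma~2 applies with $r_n=q(p_j|x)$ and $s=z_j$, and gives (\ref{H}). As $\Fh(.|x)$ is continuous and nonincreasing,
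$$
\Fh(t_j|x)\le p_j\iff\hat q_n(p_j|x)\le t_j\iff\sigma_n^{-1}\left(\frac{\hat q_n(p_j|x)}{q(p_j|x)}-1\right)\le\gamma z_j .
$$
By Lemma~1, the distribution function at $\gamma z$ of the vector in Theorem~2 tends to $\Phi_\Sigma(z)$. \eop

\noindent{\bf Remark 3.} The lower bound on $K$ served only for the last equality in (\ref{bound}). Both theorems therefore hold for any bounded nonnegative kernel vanishing outside $[0,1]$, such as the Epanechnikov kernel, as soon as $n\alpha_n\mu_2\to\infty$.

\medskip
\noindent{\bf Proof of Corollary 1.} By Theorem~2 and (\ref{rvq}), with probability tending to one,
$$
\{\log\hat q_n(\tau_j\alpha_n|x)\}_{j=1,\dots,J}=\eta_nu+\gamma v+\sigma_nW_n,
$$
where $\eta_n=\log q(\tau_1\alpha_n|x)-\gamma v_1$ and $W_n\tod\mathcal N(0,\gamma^2\Sigma)$. Hence
$$
\hat\gamma_n^\phi-\gamma=\frac{\phi(\gamma v+\sigma_nW_n)-\phi(\gamma v)}{\phi(v)}
=\sigma_n\frac{\nabla\phi(\gamma v)^tW_n}{\phi(v)}+o_P(\sigma_n),
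$$
which is the claim. \eop

\noindent{\bf Proof of Corollary 2.} By (\ref{rvq}),
$$
\log R_n=\log\frac{\hat q_n(\alpha_n|x)}{q(\alpha_n|x)}+L_n(\hat\gamma_n-\gamma)+o(\sigma_nL_n).
$$
The first term is $O_P(\sigma_n)=o_P(\sigma_nL_n)$ by Theorem~2, whence the first assertion. If $\sigma_nL_n\to0$, then $\log R_n\to0$ in probability and $R_n-1=(1+o_P(1))\log R_n$. \eop

\section*{References}

\noindent B.~Bobbia, C.~Dombry and D.~Varron. Extreme quantile regression in a proportional tail framework. {\it Transactions of A.~Razmadze Mathematical Institute}, 175:13--32, 2021.

\smallskip\noindent A.~Daouia, L.~Gardes and S.~Girard. On kernel smoothing for extremal quantile regression. {\it Bernoulli}, 19:2557--2589, 2013.

\smallskip\noindent A.~Daouia, L.~Gardes, S.~Girard and A.~Lekina. Kernel estimators of extreme level curves. {\it Test}, 20:311--333, 2011.

\smallskip\noindent A.~Daouia, G.~Stupfler and A.~Usseglio-Carleve. Inference for extremal regression with dependent heavy-tailed data. {\it The Annals of Statistics}, 51:2040--2066, 2023.

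\smallskip\noindent F.~Ferraty and P.~Vieu. {\it Nonparametric functional data analysis}. Springer, 2006.

\smallskip\noindent L.~Gardes and S.~Girard. Functional kernel estimators of conditional extreme quantiles. {\it Second International Workshop on Functional and Operatorial Statistics}, Santander, 2011. arXiv:1212.1076.

\smallskip\noindent L.~Gardes and S.~Girard. Functional kernel estimators of large conditional quantiles. {\it Electronic Journal of Statistics}, 6:1715--1744, 2012. arXiv:1107.2261.

\smallskip\noindent L.~Gardes, A.~Guillou and C.~Roman. Estimation of extreme conditional quantiles under a general tail-first-order condition. {\it Annals of the Institute of Statistical Mathematics}, 72:915--943, 2020.

\smallskip\noindent L.~Gardes and G.~Stupfler. An integrated functional Weissman estimator for conditional extreme quantiles. {\it REVSTAT}, 17:109--144, 2019.

\smallskip\noindent P.J.~Huber. Robust estimation of a location parameter. {\it The Annals of Mathematical Statistics}, 35:73--101, 1964.

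\smallskip\noindent R.J.~Serfling. {\it Approximation theorems of mathematical statistics}. Wiley, 1980.

\smallskip\noindent I.~Weissman. Estimation of parameters and large quantiles based on the $k$ largest observations. {\it Journal of the American Statistical Association}, 73:812--815, 1978.

\end{document}
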